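\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\size}{\operatorname{size}}

\begin{document}

\title{\bf Control variates beat the Monte Carlo rate in any dimension for local contractive deterministic sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that control variates can improve the convergence rate of Markov chain Monte Carlo, uniformly in the dimension and with their whole cost counted. The chain sweeps in a bounded number of phases over the $n$ sites of a graph of bounded degree. Its updates are local and satisfy a Dobrushin-type contraction condition, a drift condition and a rounding condition. The integrand is a sum of local Lipschitz functions. In a unit-cost model, the expected work of $O(N+\log n)$ sweeps then gives mean squared error $O(nN^{-1-\delta})$, in place of the usual $O(nN^{-1})$. The exponent $\delta>0$ may be small, but it does not depend on $n$. States may be discrete or continuous, the updates need not be reversible, and no formula for the stationary law is needed. The proof gives an explicit sparse expansion of the solution to the Poisson equation. The resulting exponent relating variance to basis size cannot be improved for bases of functions that each read few sites. Examples include asymmetric Ising dynamics under Dobrushin's condition and Gibbs samplers for proper conditional autoregressive models with log-concave likelihoods.
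\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi g=\int\pi(dx)g(x)$ by averaging $g$ along a simulated chain. The mean squared error is typically inversely proportional to the computing time, and variance reduction methods lower the constant of proportionality. We ask whether they can also change the exponent when the dimension is large and all of their cost is counted.

Control variates subtract mean zero terms built from basis functions. The ideal basis function solves the Poisson equation of the chain and leaves no asymptotic variance (Henderson and Glynn, 2002). For a given basis, Dellaportas and Kontoyiannis (2012) obtained tractable optimal weights for reversible chains, and Berg, Zhu and Clayton (2019) did so for deterministic sweep Gibbs samplers. The latter paper also treats sweeps of general kernels, interprets Rao-Blackwellization as a one-term truncation of the Poisson solution, and leaves the choice of basis open. A fixed basis changes only the constant, unless it happens to give zero asymptotic variance. To change the rate, the basis must grow, and the variance must fall faster than the cost of evaluating it rises.

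Growing bases have been studied by Oates, Girolami and Chopin (2017), Mijatovi\'c and Vogrinc (2018), Portier and Segers (2019), Belomestny, Moulines and Samsonov (2022), and Liu, Titsias and Dellaportas (2026). A gain that rests only on a fixed degree of smoothness vanishes as the dimension grows (Bakhvalov, 1959). Dimension-free quadrature rates are available when the coordinates decrease in importance (Sloan and Wo\'zniakowski, 1998), but in a spatial model all sites may matter equally. The closest results come from approximate counting. Anand et al.\ (2025) and Chen et al.\ (2026) beat the Monte Carlo rate for certain finite spin systems by using recursive local samplers in place of a Markov chain trajectory.

Here we obtain a dimension-free improvement by post-processing an ordinary trajectory. We consider local sweeps on a graph of bounded degree with $n$ sites, additive local integrands, and the contraction and regularity conditions of Section~\ref{sec:ass}. We construct a basis of $O(np)$ lookup tables that leaves asymptotic variance $O(np^{1-2/r})$, for some $r<1$. Evaluating it multiplies the cost of a sweep by $O(p\log p)$. The product of cost and variance therefore decreases as a power of $p$, and letting $p$ grow with the budget improves the rate. The construction uses only the ability to run the local updates.

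The main step is to pass from contraction of one perturbation to control of many simultaneous perturbations. Perturbations at well separated sites contract independently for a long time, so mixed differences of the Poisson solution over separated sets are summable with arbitrarily large exponential weights. We then show that the Poisson solution can be expanded using \emph{only} differences over separated sets.

Several ingredients are classical. The contraction condition is in the spirit of Dobrushin (1970) and Maes and Shlosman (1991). The expansion modifies the anchored decomposition (Kuo et al., 2010) in the manner of a cluster expansion, and passing to separated subsets is familiar from the local lemma (Alon, 1991). Summability with an exponent below one is used for approximation by Cohen, DeVore and Schwab (2010). Our random selection of terms is Maurey's method (Pisier, 1981). Belomestny et al.\ (2022) also build control variates from the simulation noise.

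Section~\ref{sec:basics} sets notation. Section~\ref{sec:results} states the assumptions, the results and the construction. Section~\ref{sec:comp} gives a lower bound and comparisons, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{MCMC basics and notation}\label{sec:basics}

\subsection{Local sweeps}

Let $V=\{1,\dots,n\}$ be the sites of a connected graph of maximum degree at most $\Delta$. For a site or a set $S$, let $B_k(S)$ be the set of sites within distance $k$ of $S$. A set is \emph{$R$-separated} if its distinct elements are at distance greater than $R$. We write $\ell(S)$ for the least cardinality of a connected set containing $S$.

The state space is $E^V$, where $E$ is $\R$, $[0,1]$ or $\{0,\dots,q-1\}$. One \emph{cycle} of the sampler is
\[
X_{t+1}=\Phi(X_t,U_t),
\]
where $\Phi$ is measurable and the $U_{t,i}$, $i\in V$, are independent standard normal vectors in $\R^m$. We write $P$ for the transition kernel, $Y_t=(X_t,U_t)$, and $y_i=(x_i,u_i)$. The norm $|u_i|$ is the $\ell_1$ norm.

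A cycle may consist of a bounded number of sweeps $\Pi_1\cdots\Pi_K$, with $K$ bounded and each $\Pi_k$ updating a class of sites locally. The checkerboard sweep is an example. Replacing the interaction graph by a fixed power of itself makes such a cycle have range one.

\subsection{Rounding and tables}

For $z\in\R$ and an integer $j\ge0$, put
\[
[z]_j=\operatorname{sgn}(z)\min\{j,\,2^{-j}\lfloor 2^j|z|\rfloor\}.
\]
This map preserves $E$, takes at most $5^j$ values, and does not increase $|z|$. Also $[z]_0=0$, and $[[z]_j]_k=[z]_k$ for $k\le j$. For a vector of levels $\lambda\in\{0,1,\dots\}^V$, let $y^\lambda$ be obtained by rounding all coordinates of $y_i$ at level $\lambda_i$. A \emph{table} is a stored function of $y^\lambda$. It reads only the sites with $\lambda_i>0$.

We charge one operation for evaluating a local update or local integrand, an elementary function or the normal distribution function. The same charge applies to a random draw, an arithmetic operation, a rounding or a memory access. All table addresses in Theorem~\ref{thm:rate} have $O(\log(nN))$ bits.

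\subsection{Control variates}

Let $\Pi_0f(x)=\E f(x,U)$, so that $\Pi_0$ is the Gibbs kernel that refreshes the noise. We study the estimator
\begin{equation}\label{eq:est}
\hat\mu_M=M^{-1}\sum_{t=t_0}^{t_0+M-1}\{g(X_t)-f(Y_t)+\Pi_0f(X_t)\}.
\end{equation}
The correction has mean zero for every integrable $f$. If $f$ is a table, then $\Pi_0f$ is another table, computed exactly by a finite sum. No conditional expectation under the sweep kernels is needed.

\section{Assumptions and variance reduction results}\label{sec:results}

\subsection{Assumptions}\label{sec:ass}

Fix $r\in(0,1]$, $\rho\in(0,1)$, $H\ge1$ and $\alpha>0$. Put $d(z,z')=|z-z'|+1\{z\ne z'\}$. Let $D$ be a nonnegative matrix with $D_{vi}=0$ for $v\notin B_2(i)$ and
\begin{equation}\label{eq:sums}
\max_v\sum_iD_{vi}^r\le\rho,\qquad \max_i\sum_vD_{vi}^r\le\rho .
\end{equation}

\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} (Locality) $\Phi_v(y)$ depends only on the $y_i$ with $i\in B_1(v)$.
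\item\label{A2} (Contraction) If $x,x'$ differ only at $i$, two copies of the noise on $B_1(i)$ can be coupled so that, with common independent noise at all other sites,
\[
\E\,d\{\Phi_v(x,U),\Phi_v(x',U')\}\le D_{vi}|x_i-x_i'|\qquad(v\in V).
\]
\item\label{A3} (Drift) $|\Phi_v(x,u)|\le\sum_iD_{vi}|x_i|+H+H\sum_{i\in B_1(v)}|u_i|$. The chain starts at a fixed $x_0$ with $\max_i|x_{0,i}|\le H$.
\item\label{A4} (Rounding) Let $e_{v,j}(y)=\sup\{|\Phi_v(y^\lambda)-\Phi_v(y)|:\min_i\lambda_i\ge j\}$. For all $v$, $x$ and $j\ge0$,
\[
\{\E\,e_{v,j}(x,U)^2\}^{1/2}\le H\exp\Big(-\alpha j+H\sum_{i\in B_1(v)}|x_i|\Big).
\]
\end{enumerate}
The integrand satisfies the following condition.
\begin{enumerate}[label=(B.\arabic*)]
\item\label{B1} $g=\sum_{v\in V}g_v$, where $|g_v(x)-g_v(x')|\le\sum_{i\in B_1(v)}|x_i-x_i'|$.
\end{enumerate}

Condition \eqref{eq:sums} is weakest at $r=1$. A row or column of $D$ has at most $1+\Delta^2$ nonzero entries. If it sums to at most $\rho$, H\"older's inequality bounds the sum of its $r$th powers by $(1+\Delta^2)^{1-r}\rho^r$. Hence \emph{the condition with $r=1$ implies the condition for some $r<1$}, with a larger $\rho<1$.

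The coupling in \ref{A2} is used only in the proofs. Assumption \ref{A4} permits discontinuous updates, such as sampling a discrete variable by inversion.

Throughout, $C$ and $c$ denote positive constants that depend only on $(\Delta,m,r,\rho,H,\alpha)$. The value of $C$ may change between occurrences. We take $t_0=\lceil\log n/\log(1/\rho)\rceil$.

\subsection{Results}

By Lemma~\ref{lem:mom}, the chain has a unique stationary law $\pi$ with finite first moments, and $\hat g=\sum_{t\ge0}(P^tg-\pi g)$ solves $\hat g-P\hat g=g-\pi g$. The ideal choice of $f$ in \eqref{eq:est} is
\[
F(y)=\hat g\{\Phi(y)\}.
\]
We first describe its expansion.

A \emph{mark} is a pair $(j,i)$ of a level $j\ge1$ and a site $i$. Marks are ordered lexicographically. Given an integer $R\ge2$, a \emph{pattern} is a nonempty list $s$ of marks $(j_1,i_1)>\dots>(j_k,i_k)$ whose sites are distinct and form an $R$-separated set $S$. Its size is $\size(s)=\ell(S)+j_1+\dots+j_k$.

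For $v\in B_R(S)$, let $l$ be the first index with $v\in B_R(i_l)$, and set $\lambda^s_v=j_l-1\{v>i_l\}$. Set $\lambda_v^s=0$ at all other sites. Define the table
\begin{equation}\label{eq:Fs}
F_s(y)=\sum_{I\subseteq S}(-1)^{|I|}F\big(y^{\lambda^s-1_I}\big).
\end{equation}
We measure it by
\[
\|h\|_s=Q^{|S|}\sup_x\frac{\{\E h(x,U)^2\}^{1/2}}{w_S(x)},\qquad
w_S(x)=\exp\Big(H\sum_{v\in B_2(S)}|x_v|\Big).
\]
The constant $Q\ge1$ comes from Lemma~\ref{lem:mom}. It does not depend on $R$, and it ensures that
\begin{equation}\label{eq:dom}
\E h(Y_t)^2\le\|h\|_s^2\qquad(t\ge0).
\end{equation}

\begin{prop}\label{prop:exp}
Assume \ref{A1}--\ref{A4} and \ref{B1}. There are constants $R,c,C$ such that $F=F(0)+\sum_sF_s$ in $L^2$ of the law of each $Y_t$, and
\begin{equation}\label{eq:sparse}
\sum_{s:\,a\in B_R(S)}\|F_s\|_s^r\,e^{c\,\size(s)}\le C\qquad(a\in V).
\end{equation}
\end{prop}

This summability lets a small random selection of tables remove most of the variance.

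\begin{thm}\label{thm:basis}
Assume \ref{A1}--\ref{A4} and \ref{B1}. There are $C,\gamma$, depending only on $(\Delta,m,r,\rho,H,\alpha)$, with the following property. For every $p\ge2$, the construction in Section~\ref{sec:alg} uses at most $Cnp^\gamma$ operations and returns a random function $f$, independent of the chain, such that:
\begin{enumerate}[label=(\roman*)]
\item $f$ is a sum of tables, whose expected number is at most $Cnp$. Each table, and its image under $\Pi_0$, reads at most $C\log p$ sites and is evaluated in at most $C\log p$ operations.
\item For every $M\ge1$, with the expectation taken over both $f$ and the chain,
\[
\E(\hat\mu_M-\pi g)^2\le Cn\Big(\frac{p^{1-2/r}}{M}+\frac1{M^2}\Big).
\]
\end{enumerate}
\end{thm}

Letting $p$ grow with the budget gives the main result.

\begin{thm}\label{thm:rate}
Assume \ref{A1}--\ref{A4} and \ref{B1}, where $r=1$ is allowed. There are $\delta>0$ and $C$, depending only on $(\Delta,m,r,\rho,H,\alpha)$, such that for every $n$ and every $N\ge1$ an estimator of the form \eqref{eq:est} satisfies
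\[
\E(\hat\mu_M-\pi g)^2\le CnN^{-1-\delta}.
\]
Its expected cost is at most $Cn(N+\log n)$. This includes constructing the control variate, burn-in, simulation and post-processing.
\end{thm}

For the same work, the empirical average has mean squared error of order $n/N$ even when the sites are independent.

\subsection{Estimating the control variate weights}\label{sec:alg}

The entries of the tables play the role of the control variate weights. Put $\tau=p^{-1/r}$ and $L=\lceil c^{-1}\log(1/\tau)\rceil$, with $c$ as in \eqref{eq:sparse}. Let $C_1$ be the constant in Lemma~\ref{lem:pilot}.

\begin{enumerate}
\item List all patterns of size at most $L$.
\item Estimate each table by short local simulations, as in Lemma~\ref{lem:pilot}. This gives tables $\tilde F_s$ with $\E\|\tilde F_s-F_s\|_s^2\le\varepsilon^2$, where $\varepsilon=\tau e^{-C_1L}$.
\item Put $\omega_s=\min(1,\|\tilde F_s\|_s/\tau)$, and draw independent Bernoulli$(\omega_s)$ variables $\xi_s$.
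\item Return $f=\sum_{s:\,\xi_s=1}\tilde F_s/\omega_s$, together with the corresponding tables of $\Pi_0f$.
\end{enumerate}

The construction requires the constants in the assumptions, but not the matrix $D$. Step 3 is what makes every $r<1$ useful. Bounding discarded small terms by their sum would give variance of order $np^{2-2/r}$, which pays for a cost of order $p$ only when $r<2/3$.

\section{Theoretical comparisons}\label{sec:comp}

\subsection{Comparison to other sparse bases}

The exponent $1-2/r$ in Theorem~\ref{thm:basis} is the best possible for sums of functions that read $O(\log p)$ sites each. This remains true if the functions are arbitrary and chosen with full knowledge of the chain.

\begin{prop}\label{prop:lower}
Let $0<r_*<r\le1$. There are constants $(\Delta,m,\rho,H,\alpha)$ and $c_*>0$ such that, for all $p,k\ge1$, some chain and integrand satisfying \ref{A1}--\ref{A4} and \ref{B1} with these constants have the following property. If $f$ is a sum of at most $np$ functions that are square integrable in stationarity and each read at most $k$ sites, then the stationary asymptotic variance of \eqref{eq:est} is at least
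\[
c_*n(pk^2)^{1-2/r_*}.
\]
\end{prop}

This concerns the size of the basis. We do not claim that $\delta$ in Theorem~\ref{thm:rate} is optimal.

\subsection{Comparison to local samplers for spin systems}

Chen et al.\ (2026) speed up averaging for exact local samplers of discrete spins whose running times have geometric tails. They also give a reduction for two-spin systems based on self-avoiding walk trees. The preprints arXiv:2612.19537 and arXiv:2612.31093 develop exact local sampling under tree uniqueness and under coupling independence. For finite Gibbs models, this line of work reaches parameters beyond the Dobrushin condition checked in Section~\ref{sec:ex}.

Theorem~\ref{thm:rate} has a different scope. It assumes no exact local sampler, no formula for $\pi$, and nothing about the conditional distributions of $\pi$. It therefore applies when the stationary law is known only through the dynamics. It also allows continuous and unbounded states. We know of no earlier dimension-free improvement of the rate, in total cost, for this class of chains.

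\section{Examples}\label{sec:ex}

Take a connected interaction graph of maximum degree $\Delta_0$, with its sites partitioned into $K$ classes. The kernel $\Pi_k$ simultaneously replaces $x_v$, for each $v$ in class $k$, by $\phi_v(x,u_v)$. Here $u_v$ is a fresh standard normal variable, and $\phi_v$ reads only $v$ and its neighbors. We consider two types of update.

\begin{itemize}
\item[(F)] $E=\{0,\dots,q-1\}$ and $\phi_v(x,\cdot)$ is nondecreasing. Every finite kernel can be simulated this way. Let $A_{vi}$ be the largest total variation change in the law of the update at $v$ caused by changing only $x_i$.
\item[(L)] $E=\R$, $|\phi_v(0,0)|\le H_0$, and
\[
|\phi_v(x,u)-\phi_v(x',u')|\le\sum_iA_{vi}|x_i-x_i'|+H_0|u-u'|,
\]
with $A_{vi}=0$ unless $i$ is $v$ or a neighbor of $v$. The laws of the updates from $x$ and $x'$ differ in total variation by at most $H_0\sum_i|x_i-x_i'|$.
\end{itemize}

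\begin{prop}\label{prop:ex}
Consider a sweep of type (F) or (L), and let $r\in(0,1]$. Suppose that for some $\kappa<1$ and every $l\ge1$, the $l$th power of the matrix $(A_{vi}^r)$ has row and column sums at most $H_0\kappa^l$. Then, for some $T$, a cycle of $T$ sweeps started at $0$ satisfies \ref{A1}--\ref{A4} with exponent $r$, on a power of the interaction graph. The number $T$ and all constants depend only on $(\Delta_0,K,H_0,\kappa,r)$, and on $q$ in case (F).
\end{prop}

\subsection{Ising model}

Code spins as $\sigma_v=2x_v-1$ with $x_v\in\{0,1\}$. Update $v$ so that $\sigma_v$ has conditional mean $\tanh(h_v+\sum_{i\sim v}J_{vi}\sigma_i)$. Then $A_{vi}\le\tanh|J_{vi}|$. If $|J_{vi}|\le\beta$ and $\Delta_0\tanh\beta<1$, Theorem~\ref{thm:rate} applies to the magnetization and to the sufficient statistic $\sum_{i\sim v}\sigma_i\sigma_v$, for arbitrary fields.

With symmetric $J$ and a proper coloring, this is a deterministic sweep Gibbs sampler. Symmetry is not required, however. The conclusion also holds for asymmetric couplings, for which the update rules need not be the conditional distributions of any joint law.

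\subsection{Conditional autoregressive models}

Let $d_v\ge1$ be the degree of $v$, and consider the posterior
\begin{equation}\label{eq:car}
\pi(dx)\propto\exp\Big\{-\frac12\sum_vd_vx_v^2+\psi\sum_{i\sim v,\ i<v}x_ix_v+\sum_vl_v(x_v)\Big\}\,dx .
\end{equation}
The prior is proper for $|\psi|<1$. The log likelihoods $l_v$ may be logistic, probit or Poisson, with bounded responses.

\begin{cor}\label{cor:car}
Suppose $|\psi|<1$, and that each $l_v:\R\to\R$ is concave and differentiable with $|l_v'(0)|\le H_1$. Run the Gibbs sampler for \eqref{eq:car} over a proper coloring with at most $\Delta_0+1$ classes, drawing each update by inversion at unit cost. Then the conclusion of Theorem~\ref{thm:rate} holds for every integrand satisfying \ref{B1}, with $C$ and $\delta$ depending only on $(\Delta_0,\psi,H_1)$.
\end{cor}

\section{Conclusions and discussion}\label{sec:conc}

For local contractive sweeps, the tables \eqref{eq:Fs} answer the question of which control variate basis to use. They attain the best exponent relating variance to the size of a sparse basis. They can also be built and evaluated cheaply enough to improve the Monte Carlo rate uniformly in the dimension.

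The constants in the proof are large, and we make no claim about performance at practical sample sizes. The assumptions exclude dense interactions and sweeps with an unbounded number of dependent phases. They also generally exclude Metropolis updates of continuous variables, since rejections preserve arbitrarily small discrepancies, contrary to \ref{A2}. Natural next questions are whether contraction at typical states would suffice, and whether fitting the tables adaptively gives a substantially larger $\delta$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N. (1991). A parallel algorithmic version of the local lemma. \emph{Random Structures Algorithms} 2.
\item Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. (2025). Approximate counting for spin systems in sub-quadratic time. \emph{TheoretiCS} 4.
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.} 4.
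\item Belomestny, D., Moulines, E. and Samsonov, S. (2022). Variance reduction for additive functionals of Markov chains via martingale representations. \emph{Stat. Comput.} 32.
\item Berg, S., Zhu, J. and Clayton, M. K. (2019). Control variates and Rao-Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.
\item Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.
\item Chen, X., Chen, Z., Liu, K. and Zhang, X. (2026). Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.
\item Cohen, A., DeVore, R. and Schwab, C. (2010). Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. \emph{Found. Comput. Math.} 10.
\item Dellaportas, P. and Kontoyiannis, I. (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 74.
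\item Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.} 15.
\item \emph{Exact local sampling from coupling independence} (2026). arXiv:2612.31093.
\item Henderson, S. G. and Glynn, P. W. (2002). Approximating martingales for variance reduction in Markov process simulation. \emph{Math. Oper. Res.} 27.
\item Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010). On decompositions of multivariate functions. \emph{Math. Comp.} 79.
\item Liu, S., Titsias, M. and Dellaportas, P. (2026). Transformed samplers with variance reduction. arXiv:2610.10870.
\item Maes, C. and Shlosman, S. B. (1991). Ergodicity of probabilistic cellular automata: a constructive criterion. \emph{Comm. Math. Phys.} 135.
\item Mijatovi\'c, A. and Vogrinc, J. (2018). On the Poisson equation for Metropolis--Hastings chains. \emph{Bernoulli} 24.
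\item Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79.
\item \emph{Perfect marginal sampling throughout strict tree uniqueness} (2026). arXiv:2612.19537.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56.
\item Sloan, I. H. and Wo\'zniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? \emph{J. Complexity} 14.
\end{list}
\normalsize

\appendix
\section{Proofs of Lemmas}

Assumptions \ref{A1}--\ref{A4} and \ref{B1} hold throughout this appendix.

\begin{lem}\label{lem:mom}
\begin{enumerate}[label=(\alph*)]
\item There is a unique stationary law $\pi$ with finite first moments. The series defining $\hat g$ converges pointwise, and $\hat g-P\hat g=g-\pi g$. Both $P^tg$ and $P^t\hat g$ are $C\rho^t$-Lipschitz in each coordinate.
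\item There is a constant $Q\ge1$ with $\E w_S(X_t)^2\le Q^{2|S|}$ for all $S$ and $t$. From an arbitrary initial state $x$, we have $\E X_{t,v}^2\le C(1+\max_ix_i^2)$.
\item $\E\hat g(X_t)^2\le Cn$ for $t\ge t_0$.
\end{enumerate}
\end{lem}

\begin{proof}
The entries of $D$ are at most one, so its row and column sums are at most $\rho$.

(a) Let $W_1$ be the Wasserstein distance for the $\ell_1$ metric. By \ref{A3}, $P$ preserves the laws with finite first moments. Changing one coordinate at a time in \ref{A2} shows that $P$ contracts $W_1$ by the factor $\rho$. The fixed point theorem gives $\pi$, and \ref{A3} gives $\max_v\int\pi(dx)|x_v|\le C$. Since $g$ is $(\Delta+1)$-Lipschitz, $P^tg$ is $(\Delta+1)\rho^t$-Lipschitz, and
\begin{equation}\label{eq:bias}
|P^tg(x)-\pi g|\le C\rho^t\Big(n+\sum_i|x_i|\Big).
\end{equation}
Summation and dominated convergence give the remaining claims.

(b) Iterating \ref{A3} and using the row sums gives the second claim. For a set $W$, the same iteration gives
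\[
\sum_{v\in W}|X_{t,v}|\le C|W|+\sum_{k<t}\sum_ib_{k,i}|U_{k,i}|
\]
with deterministic $b_{k,i}\ge0$. The column sums give $b_{k,i}\le C$, and the row sums give $\sum_{k,i}b_{k,i}\le C|W|$. By convexity, $\log\E\exp(2Hb|U_{k,i}|)\le Cb$ for $b$ in this bounded range. Independence yields $\E\exp(2H\sum_{v\in W}|X_{t,v}|)\le e^{C|W|}$. Take $W=B_2(S)$.

(c) By \eqref{eq:bias}, $|\E\hat g(X_t)|\le Cn\rho^t\le C$. Moreover,
\[
\operatorname{Var}\hat g(X_t)=\sum_{k=0}^{t-1}\E\operatorname{Var}\{P^{t-1-k}\hat g(X_{k+1})\mid X_k\}.
\]
Resampling $U_{k,i}$ changes $X_{k+1}$ only on $B_1(i)$, by amounts with bounded second moments. By (a) and the Efron--Stein inequality, the $k$th term is at most $Cn\rho^{2(t-1-k)}$.
\end{proof}

For $x,x'\in E^V$, let $x^I$ agree with $x'$ on $I$ and with $x$ elsewhere. For nonempty $S$, put $\nabla_Sh=\sum_{I\subseteq S}(-1)^{|I|}h(x^I)$. Let $|h|_S$ and $|h|_S^*$ be the least constants, possibly infinite, such that for all $x,x'$,
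\[
|\nabla_Sh|\le|h|_S\prod_{i\in S}d(x_i,x_i'),\qquad
|\nabla_Sh|\le|h|_S^*\prod_{i\in S}|x_i-x_i'|.
\]
Clearly $|h|_S\le|h|_S^*$. The difference $\nabla_Sh$ vanishes unless $x_i\ne x_i'$ for all $i\in S$, and in that case every $d(x_i,x_i')$ is at least one. Therefore
\begin{equation}\label{eq:thin}
|h|_S\le2^{|S\setminus S'|}|h|_{S'}\qquad(\emptyset\ne S'\subseteq S).
\end{equation}

We also need differences over blocks. Let $N_i$, $i\in S$, be disjoint sets of sites. Let $z^{(I)}$ agree with $z'$ on $\bigcup_{i\in I}N_i$ and with $z$ elsewhere. Changing each block one site at a time writes its difference as a sum of single-site differences. Doing this in every block gives
\begin{equation}\label{eq:block}
\Big|\sum_{I\subseteq S}(-1)^{|I|}h(z^{(I)})\Big|\le\sum_{(v_i)\in\prod_{i\in S}N_i}|h|_{\{v_i:i\in S\}}\prod_{i\in S}d(z_{v_i},z'_{v_i}).
\end{equation}
The same bound holds with $|h|^*$ and $|z_{v_i}-z'_{v_i}|$.

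\begin{lem}\label{lem:tensor}
If $h$ is Lipschitz and $S$ is nonempty and $6$-separated, then
\[
|Ph|_S^*\le\sum_{(v_i)\in\prod_{i\in S}B_2(i)}|h|_{\{v_i:i\in S\}}\prod_{i\in S}D_{v_ii}.
\]
\end{lem}

\begin{proof}
Fix $x,x'$. On each ball $B_1(i)$, $i\in S$, use the coupling of \ref{A2} for the pair $(x,x^{\{i\}})$. Do this independently over $i$, and use common independent noise elsewhere. Let $U^I$ take the second copy on the balls indexed by $I$ and the first copy on the others. Each $U^I$ is standard normal, so $z^{(I)}=\Phi(x^I,U^I)$ has law $P(x^I,\cdot)$.

Outside $B_2(S)$, the output $z^{(I)}$ does not depend on $I$. On $B_2(i)$, it depends on $I$ only through whether $i\in I$. Hence \eqref{eq:block} applies with $N_i=B_2(i)$. The two outputs on $B_2(i)$ are functions of the noise on $B_3(i)$, and their joint law is the one in \ref{A2}. These balls are disjoint, so the factors in each product are independent. Taking expectations proves the claim.
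\end{proof}

\begin{lem}\label{lem:sep}
Fix $c>0$ with $e^{2c}\rho<1$. For every $Z\ge1$ there are $R_0\ge6$ and $C_Z$, depending only on $(\Delta,r,\rho,c,Z)$, such that
\[
\sum_{S\ni i,\ S\ R_0\text{-separated}}(|\hat g|_S^*)^r\,e^{c\ell(S)}Z^{|S|}\le C_Z\qquad(i\in V).
\]
\end{lem}

\begin{proof}
For variables $z=(z_i)_{i\in V}$, write $z^S=\prod_{i\in S}z_i$ and define
\[
G_h(z)=\sum_{S\ne\emptyset}|h|_S^r\,e^{c\ell(S)}z^S,\qquad
G_h^R(z)=\sum_{S\ne\emptyset,\ R\text{-separated}}(|h|_S^*)^r\,e^{c\ell(S)}z^S .
\]
Write $\preceq$ for coefficientwise inequality. It is preserved by differentiation and by substitution of polynomials with nonnegative coefficients.

\emph{Separated sets.} Put $\Lambda_{vi}=e^{2c}D_{vi}^r$, and let $R\ge6$. If $S$ is $R$-separated in Lemma~\ref{lem:tensor}, then $W=\{v_i:i\in S\}$ is $(R-4)$-separated, and $\ell(S)\le\ell(W)+2|S|$. Raise the bound of that lemma to the power $r$, use subadditivity of $a\mapsto a^r$, and group terms by $W$. Each choice of $(S,(v_i))$ corresponds to a different term in the expansion of $\prod_{v\in W}(\Lambda z)_v$. Consequently
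\begin{equation}\label{eq:lin}
G_{Ph}^R(z)\preceq G_h(\Lambda z),\qquad G_{Ph}^R(z)\preceq G_h^{R-4}(\Lambda z).
\end{equation}

\emph{Arbitrary sets.} Given $S$, choose a maximal $6$-separated subset $S'$. Assign each remaining site to an element of $S'$ within distance $6$. Then $\ell(S)\le\ell(S')+6|S\setminus S'|$, and \eqref{eq:thin} gives
\[
G_{Ph}(z)\preceq G_{Ph}^6\{\Theta(z)\},\qquad
\Theta_i(z)=z_i\prod_{l\in B_6(i)\setminus\{i\}}(1+2e^{6c}z_l).
\]
With $\Gamma(z)=\Lambda\Theta(z)$, it follows that
\begin{equation}\label{eq:nonlin}
G_{Ph}(z)\preceq G_h\{\Gamma(z)\}.
\end{equation}
Fix $\rho_1\in(e^{2c}\rho,1)$. On $[0,z_0]^V$, the Jacobian of $\Theta$ has row and column sums $1+O(z_0)$ as $z_0\to0$, uniformly in $n$. Choose $z_0\in(0,1]$ so that the Jacobian of $\Gamma$ has row and column sums at most $\rho_1$ on this cube. Since $\Gamma(0)=0$, the row sums show that $\Gamma$ maps the cube into itself.

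\emph{Combining the two bounds.} Choose $k\ge1$ with $\rho_1^kZ\le z_0$, and put $R_0=4k+2$. For $t\ge k$, apply \eqref{eq:lin} $k$ times and then \eqref{eq:nonlin} $t-k$ times. This gives
\[
G_{P^tg}^{R_0}(z)\preceq G_g\{\Gamma^{\circ(t-k)}(\Lambda^kz)\}.
\]
By \ref{B1}, $\nabla_Sg=0$ unless $S\subseteq B_1(v)$ for some $v$. Together with \eqref{eq:thin}, this bounds each first partial derivative of $G_g$ on the cube by a constant. It also shows that only singletons contribute to $G_g^6$. Hence, for $t<k$,
\[
G_{P^tg}^{R_0}(z)\preceq(\Delta+1)\sum_v(\Lambda^tz)_v .
\]
Apply $z_i\,\partial/\partial z_i$ to these inequalities at $z=(Z,\dots,Z)$. The point $\Lambda^kz$ lies in the cube, so the chain rule and the column sums give
\[
\sum_{S\ni i,\ R_0\text{-separated}}(|P^tg|_S^*)^re^{c\ell(S)}Z^{|S|}\le CZ\rho_1^t .
\]
Finally, sum over $t$ and use $(|\hat g|_S^*)^r\le\sum_t(|P^tg|_S^*)^r$.
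\end{proof}

\begin{lem}\label{lem:pilot}
Fix $R$, and allow the constants to depend on it. There is $C_1$ such that, for every $L\ge1$ and every site $a$, at most $e^{C_1L}$ patterns of size at most $L$ have $a\in B_R(S)$. Each corresponding table has at most $e^{CL}$ entries and reads at most $CL$ sites. For $\varepsilon\in(0,1)$, a random table $\tilde F_s$ on the same arguments, with $\E\|\tilde F_s-F_s\|_s^2\le\varepsilon^2$, can be computed in $(e^L/\varepsilon)^C$ operations. So can $\|\tilde F_s\|_s$ and $\Pi_0\tilde F_s$.
\end{lem}

\begin{proof}
A connected set of at most $L$ sites containing a given site is traced by a walk of length at most $2L$ from that site. Each such set has at most $2^L$ subsets, and there are at most $2^L$ sequences of positive levels with sum at most $L$. This counts the patterns and also lists them. We have $\sum_v\lambda_v^s\le CL$, so a table has at most $5^{(m+1)CL}$ entries.

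Fix an entry, and put $x^{(I)}=\Phi(y^{\lambda^s-1_I})$. By \ref{A3}, the coordinates of $x^{(I)}$ are bounded by $CL$. The entry equals
\[
\sum_{t\ge0}\sum_{I\subseteq S}(-1)^{|I|}P^tg(x^{(I)}).
\]
Pair the subsets $I$ that differ only in $i_1$. Lemma~\ref{lem:mom}(a) then bounds the $t$th term by $CL2^L\rho^t$. The same pairing cancels $g_v$ unless $v\in B_{t+2}(i_1)$.

Each remaining $P^tg_v(x^{(I)})$ has an unbiased estimate obtained by simulating only within $B_{t+1}(v)$. It costs at most $e^{C(t+1)}$ operations, and its variance is at most $CL^2$ by Lemma~\ref{lem:mom}(b). For $\varepsilon'\in(0,1)$, truncate at $t=C\{L+\log(1/\varepsilon')\}$ and average independent simulations. This estimates the entry with root mean squared error at most $\varepsilon'$ in $(e^L/\varepsilon')^C$ operations. For any table $h$, the quantity $\|h\|_s^2$ is at most $Q^{2L}$ times the sum of its squared entries. Thus $\varepsilon'=\varepsilon e^{-CL}$ suffices.

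Averages of a table over the noise are finite sums, with weights that are products of normal interval probabilities. Rounding $x$ at the levels $\lambda^s$ leaves the table unchanged and does not increase $w_S(x)$. The supremum defining the norm is therefore a maximum over the rounded states.
\end{proof}

\section{Proofs of Theorems, Corollaries, and Propositions}

\begin{proof}[\bf Proof of Proposition~\ref{prop:exp}]
Choose $c\in(0,\alpha r/2]$ with $e^{2c}\rho<1$, and put
\[
Z=(\Delta+1)e^c\sum_{j\ge1}\{2QHe^{-\alpha(j-1)}\}^re^{cj}<\infty .
\]
This number does not depend on $R$. Take $R_0$ from Lemma~\ref{lem:sep}, and set $R=R_0+2$.

\emph{The identity.} Fix a level $J$. For a pattern $s$ with last mark $(j_k,i_k)$, define $\bar F_s$ as in \eqref{eq:Fs}, except that each site $v\notin B_R(S)$ has level $j_k-1\{v>i_k\}$ in place of $0$. Raise these sites from level $0$ one mark at a time, in increasing order of the marks. The increment at the mark $(j,i)$ is exactly $\bar F_{s'}$, where $s'$ is $s$ with $(j,i)$ appended. Indeed, each $v\notin B_R(S)$ is then at level $j-1\{v>i\}$, whether or not it lies in $B_R(i)$. Thus
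\[
\bar F_s=F_s+\sum_{(j,i)<(j_k,i_k),\ i\notin B_R(S)}\bar F_{s'} .
\]
The same telescoping over all sites gives
\[
F(y^{(J,\dots,J)})=F(0)+\sum_{j=1}^J\sum_{i\in V}\bar F_{(j,i)}(y).
\]
Repeated substitution terminates, and it produces each pattern with levels at most $J$ exactly once. Hence
\begin{equation}\label{eq:finite}
F(y^{(J,\dots,J)})=F(0)+\sum_{s:\,j_1\le J}F_s(y).
\end{equation}

\emph{The bound.} In \eqref{eq:Fs}, lowering the level at $i_l$ changes $\Phi$ only on $B_1(i_l)$. These outputs read only $B_2(i_l)$. That ball contains no other marked site, and all its levels are at least $j_l-1$, before and after the change. The output at $v\in B_1(i_l)$ therefore changes by at most $2e_{v,j_l-1}(y)$. The starred form of \eqref{eq:block} gives
\[
|F_s(y)|\le\sum_{(v_l)\in\prod_lB_1(i_l)}|\hat g|_W^*\prod_l2e_{v_l,j_l-1}(y),\qquad W=\{v_1,\dots,v_k\}.
\]
The balls $B_1(v_l)$ are disjoint subsets of $B_2(S)$. For fixed $x$, the factors are thus independent, and \ref{A4} gives
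\[
\|F_s\|_s\le\sum_{(v_l)}|\hat g|_W^*\prod_l2QHe^{-\alpha(j_l-1)} .
\]
Here $W$ is $R_0$-separated, and $\ell(S)\le\ell(W)+|W|$. If $a\in B_R(S)$, then $W$ meets $B_{R+1}(a)$. Take $r$th powers and multiply by $e^{c\,\size(s)}$. For each element of $W$, sum over its level and its at most $\Delta+1$ possible marked sites. This bounds the left side of \eqref{eq:sparse} by
\[
\sum_{v\in B_{R+1}(a)}\ \sum_{W\ni v,\ R_0\text{-separated}}(|\hat g|_W^*)^re^{c\ell(W)}Z^{|W|}\le C .
\]

\emph{Convergence.} Since $r\le1$, \eqref{eq:sparse} implies $\sum_s\|F_s\|_s<\infty$. The series converges in $L^2$ by \eqref{eq:dom}. Also $|F(y^{(J,\dots,J)})-F(y)|\le C\sum_ve_{v,J}(y)$, which tends to zero in $L^2$ by \ref{A4} and Lemma~\ref{lem:mom}(b). Let $J\to\infty$ in \eqref{eq:finite}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:basis}]
We have $L\le C\log p$ and $1/\varepsilon\le p^C$. Lemma~\ref{lem:pilot} gives the construction cost and the cost of evaluating a table. Since $\min(1,a+b)\le a^r+b$ for $a,b\ge0$, \eqref{eq:sparse} gives
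\begin{equation}\label{eq:count}
\E\sum_s\omega_s\le\tau^{-r}\sum_s\|F_s\|_s^r+ne^{C_1L}\varepsilon/\tau\le Cnp .
\end{equation}
This proves (i).

For (ii), set $\tilde F_s=0$ and $\omega_s=0$ for unlisted patterns, and put $h_s=F_s-\tilde F_s$. For any function $h$, write $h^\circ=h-\Pi_0h$. Let $\eta_t=(F-f)^\circ(Y_t)$. Given the estimated tables, the variables $\xi_s/\omega_s$ with $\omega_s>0$ are independent and have mean one. Tables with $\omega_s=0$ vanish almost surely. Proposition~\ref{prop:exp} and \eqref{eq:dom} therefore give
\begin{equation}\label{eq:split}
\E\eta_t^2\le\E\Big\{\sum_sh_s^\circ(Y_t)\Big\}^2+\E\sum_{s:\,\omega_s>0}(\omega_s^{-1}-1)\|\tilde F_s\|_s^2 .
\end{equation}
Each summand in the last term is at most $\tau^2\omega_s$. By \eqref{eq:count}, that term is at most $Cnp\tau^2$.

Given $X_t$ and the tables, $h_s^\circ(Y_t)$ is centered and depends only on the noise in $B_R(S)$. Two such terms are uncorrelated unless these sets share a site. By Cauchy--Schwarz and \eqref{eq:dom}, the first term in \eqref{eq:split} is at most
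\[
\sum_{a\in V}\E\Big(\sum_{s:\,a\in B_R(S)}\|h_s\|_s\Big)^2\le n\big(e^{C_1L}\varepsilon+Ce^{-cL}\big)^2\le Cn\tau^2 .
\]
Here we used Minkowski's inequality for the listed patterns and \eqref{eq:sparse} for the others. It follows that $\E\eta_t^2\le Cnp^{1-2/r}$.

Finally, $F(Y_t)=\hat g(X_{t+1})$ and $\Pi_0F=P\hat g$. The Poisson equation yields
\begin{equation}\label{eq:mart}
M(\hat\mu_M-\pi g)=\sum_{t=t_0}^{t_0+M-1}\eta_t+\hat g(X_{t_0})-\hat g(X_{t_0+M}).
\end{equation}
Given $f$, the $\eta_t$ are martingale differences. Their orthogonality and Lemma~\ref{lem:mom}(c) prove (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
As noted in Section~\ref{sec:ass}, we may assume $r<1$, after increasing $\rho$ and $t_0$ accordingly. We may also take $\gamma\ge4$ in Theorem~\ref{thm:basis}. Put $p=\max(2,N^{1/\gamma})$ and $M=\lceil N/(p\log p)\rceil$. The expected cost is at most
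\[
Cn(p^\gamma+t_0+Mp\log p)\le Cn(N+\log n).
\]
The mean squared error is at most
\[
Cn\Big\{\frac{p^{2-2/r}\log p}{N}+\frac{p^2\log^2p}{N^2}\Big\}\le CnN^{-1-\delta},
\qquad\delta=\min\Big(\frac{1-r}{r\gamma},\frac14\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ex}]
Take $T\ge2$ and $m=T$. Join two sites when their distance in the interaction graph is at most $3KT$. Then \ref{A1} holds.

Run two copies from states that differ only at $i$. If the inputs of an update agree, use the same noise. Otherwise couple the two update laws maximally. In case (L), couple their remaining masses monotonically. This coupling is also optimal for $W_1$, since $W_1$ depends only on the difference of the laws. Draw each copy's noise from its conditional law given its output. Each copy then has independent standard normal noise. Discrepancies stay within interaction distance $KT$ of $i$, and the construction there uses only noise within distance $3KT$. The coupling thus has the form required in \ref{A2}.

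Let $b_v$ be the current probability of disagreement at $v$ in case (F), and the expected absolute difference in case (L). An update replaces $b_v$ by at most $\sum_aA_{va}b_a$. Trace this inequality backwards. Each input was produced in the current sweep or the preceding one, counting the initial state as sweep $0$. A sequence of sites determines the corresponding sequence of updates. So a value produced in sweep $t$ satisfies
\[
b_v\le\sum_{l=t}^{Kt}(A^l)_{vi}\,|x_i-x_i'| .
\]
In case (F), $d(z,z')\le q\,1\{z\ne z'\}$. In case (L), the probability of disagreement after the last update of $v$ is at most $H_0$ times the sum of $b_a$ over its inputs. Thus the inequality in \ref{A2} holds with
\[
D_{vi}=C_2\sum_{a=v\text{ or }a\sim v}\ \sum_{l=T-1}^{KT}(A^l)_{ai},
\]
where $C_2\ge1$ does not depend on $T$. By subadditivity of $a\mapsto a^r$, both sums in \eqref{eq:sums} are $O(\kappa^T)$. Fix $T$ so that they are at most $1/2$.

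In case (L), the same path expansion applies to the Lipschitz bounds on the $\phi_v$, and it gives \ref{A3}. The map $\Phi_v$ is Lipschitz, and $|z-[z]_l|\le2^{1-j}e^{|z|}$ for $l\ge j$. This gives \ref{A4}.

In case (F), \ref{A3} is immediate. For $j\ge q$, rounding leaves the state unchanged. The updates that determine $\Phi_v$ have a bounded number of jump points in their noise variables, over all possible inputs. Hence $e_{v,j}=0$ unless one of these variables lies within $2^{-j}$ of a jump point or has absolute value above $j$. That event has probability at most $C2^{-j}$. Since $e_{v,j}\le q$ always, \ref{A4} follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:car}]
The full conditional law $\nu_\theta$ at $v$ has density proportional to $\exp\{-d_vz^2/2+\theta z+l_v(z)\}$, where $\theta=\psi\sum_{i\sim v}x_i$. For $h>0$, the density ratio of $\nu_{\theta+h}$ to $\nu_\theta$ is increasing. The density ratio of $\nu_\theta$ shifted by $h/d_v$ to $\nu_{\theta+h}$ is proportional to $\exp\{l_v(z-h/d_v)-l_v(z)\}$, which is nondecreasing by concavity. Every quantile therefore increases by between $0$ and $h/d_v$. We may take $A_{vi}=|\psi|/d_v$ for $i\sim v$.

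Caffarelli's (2000) theorem states that the monotone transport from a standard normal law to a $d_v$-strongly log-concave law is $d_v^{-1/2}$-Lipschitz. This gives the Lipschitz bound in the noise.

If $z_*$ is the mode of $\nu_\theta$, integration by parts gives $\int\nu_\theta(dz)(z-z_*)^2\le1/d_v$. At $\theta=0$ we have $|z_*|\le H_1$, so the median $\phi_v(0,0)$ is bounded. The variance bound also shows that the Kullback--Leibler divergence between $\nu_\theta$ and $\nu_{\theta+h}$ is at most $h^2/2$. Pinsker's inequality bounds their total variation distance by $|h|/2$. The sweep is therefore of type (L).

The matrix $A$ is $|\psi|$ times the transition matrix of simple random walk, which is reversible with respect to the degrees. So $A^l$ has row sums $|\psi|^l$ and column sums at most $\Delta_0|\psi|^l$. Apply Proposition~\ref{prop:ex} with $r=1$, and then Theorem~\ref{thm:rate}.
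\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Put $\theta=2^{-1/r_*}$. Let $V$ be a finite group generated by two elements $a,b$, and update all sites simultaneously by
\[
x_v\leftarrow\theta(x_{va}+x_{vb})+u_v .
\]
Write this as $x\leftarrow Ax+u$. Since $2\theta^r<1$, Proposition~\ref{prop:ex} gives a cycle length $T$ and constants that do not depend on the group. Take $g_v(x)=-\cos x_v$.

Let $h$ be the least positive multiple of $T$ with $4^h\ge4pk^2$. Choose the group so that no nontrivial reduced word in $a,b$ of length at most $4h$ equals the identity. This is possible because free groups are residually finite.

In stationarity, \eqref{eq:mart} shows that the asymptotic variance is $\E\eta_0^2$. Let $\zeta_i$ be the noise at site $i$ in the last sweep of the first cycle. Suppose $i\ne j$ and no summand of $f$ reads both sites. Then $f$, $\Pi_0f$ and $\Pi_0F$ are all orthogonal to $\zeta_i\zeta_j$. Gaussian integration by parts gives
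\[
\E(\eta_0\zeta_i\zeta_j)=\E\{\hat g(X_1)\zeta_i\zeta_j\}=\sum_{t\ge0}\sum_v(A^{Tt})_{vi}(A^{Tt})_{vj}\,\E\cos X_{0,v}.
\]
Each $X_{0,v}$ is centered normal with variance at most $(1-4\theta^2)^{-1}$. So $\E\cos X_{0,v}\ge c$, and all terms in the sum are nonnegative.

Let $w,w'$ be words of length $h$ in the letters $a,b$ with different first letters. Taking $v=iw^{-1}$ shows that the displayed sum is at least $c\theta^{2h}$ for $j=iw^{-1}w'$. For each $i$, this yields $4^h/2$ distinct sites $j\ne i$. At most $npk^2$ ordered pairs are read together by a summand of $f$. At least $n4^h/8$ of the unordered pairs therefore remain. The corresponding products $\zeta_i\zeta_j$ are orthonormal, so Bessel's inequality gives
\[
\E\eta_0^2\ge\frac{c^2}{8}\,n\,4^h\theta^{4h}=\frac{c^2}{8}\,n\,(4^h)^{1-2/r_*}.
\]
The result follows because $4^h\le4^{T+1}pk^2$.
\end{proof}

\end{document}
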